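# On the Weak Regret of Sparring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed stochastic dueling bandits with a Condorcet winner under weak regret, where a round is free as soon as one of the two selected arms is the winner. The strategies known to have bounded weak regret were designed for this objective, and they coordinate the two arms. We ask what happens with no coordination, when each arm is chosen by its own copy of Tsallis-INF. This is the standard sparring algorithm for strong regret, and its best known weak regret guarantee grows with the horizon. Let $H$ be the sum of the inverse gaps to the winner. First, we show that sparring, unchanged, has weak regret $O(H\log K)$ at every horizon. Second, the bound becomes $O(H)$ when no arm beats any opponent more often than the winner does. In this regime, it improves on the best previous guarantee by a factor of up to $\sqrt K$, and it is minimax optimal for equal gaps. Third, we determine the transition between the two bounds. If $\kappa$ measures the violation of the last condition, the worst-case ratio of the weak regret of sparring to $H$ is of order $\log(2+\min\{\kappa,K\})$, whatever the constant in the learning rate. The upper bounds follow from a more general fact: once the worst fraction $\mu$ of each sampling distribution is discarded, the regret no longer grows with the horizon and depends only logarithmically on $\mu$.

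## 1 Introduction

In the dueling bandit problem [14], a learner repeatedly selects two of $K$ arms and observes which of them wins a noisy comparison. When some arm beats every other arm on average, two objectives are standard. Strong regret charges the learner for both selected arms. Weak regret charges only for the better one, as is natural when a user needs just one good suggestion. Strong regret grows logarithmically with the horizon [6], whereas weak regret can stay bounded [3].

A simple approach to strong regret is *sparring* [1], in which two ordinary bandit algorithms each choose one arm and each try to win the duel. With Tsallis-INF [16] as the base algorithm, this is Versatile-DB [12]. Saad, Carpentier, Kocák and Verzelen [11] argue that this reduction is ill suited to weak regret, since it does not use the free second arm for exploration. They add an exploration step to obtain their algorithm WR-TINF, and they use Versatile-DB as an example of an algorithm tuned for the other objective.

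To our knowledge, the weak regret of sparring itself has not been studied. There is a reason to suspect that it is small. Logarithmic regret suggests that each learner misses the winner at time $t$ with probability of order $1/t$. A weak loss requires both to miss, and $1/t^2$ is summable. However, the two learners are trained on each other's choices, so their periods of error may coincide.

We show that both effects are real. The weak regret of sparring is always bounded, and the coincidence of errors costs a logarithmic factor whose worst-case order we determine.

## 2 Problem setting

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $\frac12+\Delta_{i,j}$, where the unknown gap matrix satisfies $\Delta_{i,j}=-\Delta_{j,i}\in[-\frac12,\frac12]$.

**Assumption 2.1 (Condorcet winner).** Some arm $k^*$ satisfies $\Delta_i:=\Delta_{k^*,i}>0$ for all $i\ne k^*$.

We set $\Delta_{k^*}=0$ and write $\langle v,\Delta\rangle=\sum_iv_i\Delta_i$. In round $t$, a pair $(I_t,J_t)$ is selected, and the outcome $X_t\sim\mathrm{Ber}(\frac12+\Delta_{I_t,J_t})$ is observed. The weak and strong regrets are

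$$R_T^{(w)}=\sum_{t=1}^T\mathbb E\min\{\Delta_{I_t},\Delta_{J_t}\},\qquad R_T^{(s)}=\sum_{t=1}^T\mathbb E\,\frac{\Delta_{I_t}+\Delta_{J_t}}2,$$

and $R^{(w)}_\infty=\sup_TR_T^{(w)}$. Our results involve the quantities

$$\Delta_*=\min_{i\ne k^*}\Delta_i,\qquad H=\sum_{i\ne k^*}\frac1{\Delta_i},\qquad \kappa=\max_{i\ne k^*,\ j\in[K]}\frac{(\Delta_{i,j}-\Delta_{k^*,j})_+}{\Delta_i}.$$

Note that $H\ge K$. We call $\kappa$ the *overshoot*. It measures by how much an arm can outperform the winner against a common opponent, relative to that arm's own gap.

The condition $\kappa=0$ is the general identifiability assumption discussed in [11]. It allows cycles. It holds under strong stochastic transitivity, hence in the Bradley–Terry model, and it holds in all three experimental scenarios of [11].

## 3 Literature review and our contributions

### 3.1 Related work

Weak regret was introduced in [14]. Bounds independent of the horizon were obtained for Winner Stays [3] and Beat the Winner [9], with a quadratic dependence on $K$ under Assumption 2.1. WR-TINF [11] achieves the order

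$$\sqrt{KH/\Delta_*}\ \ \ge H.\tag{1}$$

A second algorithm in [11] exploits large gaps between suboptimal arms. Its guarantee is not comparable to (1) or to ours. More recently, Wang and Ding [13] obtained weak regret linear in $K$ with a tournament-based method. Without prior knowledge of the gaps, their bound depends on the smallest gap between any two arms, and they use a different policy for strong regret.

For lower bounds, let $\mathbb D(\Delta)$ be the class of matrices in which all winner gaps equal $\Delta$ and all other entries are at most $\Delta$ in absolute value. Theorem 5.1 of [11] states that, for $K\ge6$ and $\Delta<1/4$, every algorithm has $R_\infty^{(w)}=\Omega(K/\Delta)$ on some matrix of $\mathbb D(\Delta)$.

WR-TINF builds on bandits with decoupled exploration and exploitation [10]. The refinement of [5] for that setting has leading term $(K\sum_{i\ne k^*}\Delta_i^{-2})^{1/2}$, which is again at least $H$.

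Sparring with Tsallis-INF was analyzed in [16] for utility-based preferences and in [12] for general ones. Its strong regret is $O(H\log T)$ under Assumption 2.1 and $O(\sqrt{KT})$ for adversarial preferences. The first rate matches the lower bound of [6] when $\kappa=0$ and the gaps are bounded away from $1/2$. Ito et al. [4] refine it to $O(H\log(2+KT/H^2))$, in the spirit of [7]. They also show that the expected Bregman divergence between the winner and the last iterate is $\tilde O(t^{-1/2})$; see [15] for last iterates in ordinary bandits. These results do not give a finite bound on $R^{(w)}_\infty$.

We borrow several ideas. The self-bounding argument and the shift of the losses in the stability estimate come from [16]. Summing the potentials of two players so that their interaction cancels is standard in zero-sum games [8]. That the better of two draws can have constant regret was exploited, for other algorithms and feedback models, in [2].

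### 3.2 Main contributions

We address two questions.

(i) Does sparring have bounded weak regret without any added exploration?

(ii) If so, how large is it, and which property of the gap matrix governs it?

Theorems 4.1 and 5.1 answer both. For every $K\ge2$ and $\kappa_0\ge0$, sparring satisfies

$$\sup_{\text{instances with }\kappa\le\kappa_0}\frac{R^{(w)}_\infty}{H}\ \asymp\ \log\big(2+\min\{\kappa_0,K\}\big).\tag{2}$$

For bounded $\kappa$, the resulting guarantee $O(H)$ is never worse in order than (1). For instance, suppose that one gap equals $1/(4K)$ and the others equal $1/4$. Then (1) is of order $K^{3/2}$, whereas our bound is $O(K)$ for bounded $\kappa$ and $O(K\log K)$ in all cases.

On $\mathbb D(\Delta)$ we have $\kappa=0$, so sparring matches the lower bound of [11]. On this class, one existing algorithm is therefore order-optimal for both weak and strong regret.

## 4 Upper Bounds

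### 4.1 The algorithm

Fix $b>0$ and let $\beta_t=b\sqrt t$. Throughout, $c$ and $C$ denote positive constants that depend only on $b$ and may change from line to line.

> **Algorithm 1: Sparring with Tsallis-INF [12, 16]**
>
> Set $L_1=L_1'=0\in\mathbb R^K$. For $t=1,2,\dots$:
>
> 1. Let $p_t$ minimize $\langle p,L_t\rangle-2\beta_t\sum_i\sqrt{p_i}$ over the simplex. Define $p_t'$ from $L_t'$ in the same way.
> 2. Draw $I_t\sim p_t$ and $J_t\sim p_t'$ independently, and observe $X_t$.
> 3. Set $\hat\ell_{t,i}=\mathbb 1(I_t=i)(1-X_t)/p_{t,i}$ and $\hat\ell'_{t,i}=\mathbb 1(J_t=i)X_t/p'_{t,i}$.
> 4. Update $L_{t+1}=L_t+\hat\ell_t$ and $L'_{t+1}=L'_t+\hat\ell'_t$.

Neither learner needs to see the arm chosen by the other. The optimality condition in step 1 gives

$$p_{t,i}=\frac{\beta_t^2}{(L_{t,i}-\nu_t)^2},\tag{3}$$

where $\nu_t<\min_iL_{t,i}$ is chosen so that the weights sum to one.

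**Theorem 4.1.** Under Assumption 2.1, Algorithm 1 satisfies

$$R^{(w)}_\infty\le CH\log\big(2+\min\{\kappa,K\}\big).$$

### 4.2 Trimmed regret

Write $v(S)=\sum_{i\in S}v_i$ and $B_u=\{i:\Delta_i>u\}$. For a distribution $p$ and $\mu\in(0,1]$, define

$$\mathrm{Tr}_\mu(p)=\int_0^\infty\big(p(B_u)-\mu\big)_+\,du .$$

This is the regret of $p$ after mass $\mu$ has been removed from its worst arms. It is nonincreasing in $\mu$, and

$$\mathrm{Tr}_\mu(p)\le\langle x,\Delta\rangle\quad\text{whenever }0\le x\le p\text{ and }\textstyle\sum_ix_i\ge1-\mu,\tag{4}$$

because any such $x$ has $x(B_u)\ge(p(B_u)-\mu)_+$.

**Theorem 4.2.** Under Assumption 2.1, for every $\mu\in(0,1]$,

$$\sum_{t=1}^\infty\mathbb E\big[\mathrm{Tr}_\mu(p_t)+\mathrm{Tr}_\mu(p'_t)\big]\le CH\log\frac{2+\min\{\kappa,K\}}{\mu}.$$

*Proof of Theorem 4.1.* Given the past, $I_t$ and $J_t$ are independent. The conditional expectation of the weak loss is therefore

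$$\int_0^\infty p_t(B_u)p_t'(B_u)\,du\le\int_0^\infty\frac{p_t(B_u)^2+p'_t(B_u)^2}2\,du=\int_0^1\big[\mathrm{Tr}_\mu(p_t)+\mathrm{Tr}_\mu(p_t')\big]d\mu,$$

where we used $v^2/2=\int_0^1(v-\mu)_+d\mu$ for $v\in[0,1]$. Take expectations, sum over $t$, and apply Theorem 4.2 with $\int_0^1\log(1/\mu)d\mu=1$. ∎

Theorem 4.2 is proved in Appendix B. We construct a *shadow* $x_t\le p_t$ of mass $1-\mu$, which is never played. The weight of an arm in $p_t$ decays as the inverse square of its estimated deficit. Its weight in the shadow eventually decays as the inverse cube, and this makes the regret of the shadow summable.

The two decay rates differ by the exponent $2/3$ that relates exploration to exploitation in [10, 11]. In this sense, each sparring learner already plays an exploration distribution for its own shadow.

**Remark 4.3.** Suppose that a single learner draws both arms independently and is updated with $\hat\ell_t$ only. All our theorems then hold with the same proofs, on setting each primed quantity equal to its unprimed version.

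## 5 Lower Bound

The logarithm in Theorem 4.1 cannot be removed for any value of $b$.

**Theorem 5.1.** For every $K\ge2$ and $\kappa_0\ge0$, there is a $K$-armed instance with a Condorcet winner and $\kappa\le\kappa_0$ on which Algorithm 1 satisfies

$$R^{(w)}_\infty\ge cH\log\big(2+\min\{\kappa_0,K\}\big).$$

The instance contains a large *crowd* of poor arms and several groups of *rivals*. The rivals lose narrowly to the winner, but they beat the crowd more often than the winner does. Each learner keeps sampling the crowd with probability at least of order $K/t$. To its opponent, a rival with gap below $cK/t$ then looks at least as good as the winner. We place one group of rivals at each dyadic scale, and the groups cost order $K$ each on average, although $H=O(K)$ in total.

The main difficulty is to show that both learners favor the same group at the same time. For this we prove that the noise of the importance weights makes them forget early deficits at a polynomial rate (Lemma C.2). The proof is in Appendix C.

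## 6 Conclusion and limitations

Sparring with Tsallis-INF has bounded weak regret on every Condorcet instance, and (2) gives its worst-case order relative to $H$. Added exploration is not needed to reach the minimax rate on $\mathbb D(\Delta)$.

We have not optimized constants, so our results do not predict which algorithm is better at a given horizon. Theorem 5.1 concerns Algorithm 1 and is not a lower bound for all strategies. Its instances have unequal gaps, and we do not know whether sparring achieves $O(K/\Delta_*)$ on every instance, as WR-TINF does.

## A Preliminary results

We write $\mathbb E_t$ for expectation given the history before round $t$. There are finitely many such histories, so all expectations below are finite. Each quantity defined for the first learner has a primed counterpart for the second. A bar denotes their sum, as in $\bar F=F+F'$. We often omit the index $t$.

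### A.1 The potential and the shadow

Call $(a,\mu,\rho)$ *admissible* if $a\in[K]$, $\mu\in[0,1/2]$, and the deterministic numbers $\rho_{t,i}\ge0$ satisfy

$$\rho_{t,a}=0,\qquad\beta_t^2\sum_i\rho_{t,i}^2\le\mu,\qquad t\mapsto t\rho_{t,i}\text{ is nondecreasing}.$$

The reference arm $a$ need not be the winner. Fix such a triple, let $m=1-\mu$, and define for $y>0$

$$\chi_{t,i}(y)=\frac{\beta_t^2}{y(1+\rho_{t,i}y)}.$$

With $\omega=\rho/(1+\rho y)\in[0,1/y)$, the $k$-th derivative of $\chi$ is $(-1)^kk!\,\beta^2(y^{-k-1}-\omega^{k+1})$. Hence $\chi''$ is positive and decreasing, and

$$\frac{\beta^2}{y^2}-\beta^2\rho^2\le-\chi'(y)\le\frac{\beta^2}{y^2},\qquad\frac{\chi(y)}y\le-\chi'(y)\le\frac{2\chi(y)}y,\qquad\chi''(y)\le\frac{6\chi(y)}{y^2}.\tag{5}$$

Since $\chi(y/2)\le4\chi(y)$, Taylor's formula gives

$$0\le\chi(y+h)-\chi(y)-\chi'(y)h\le48\,\chi(y)\,h^2/y^2\qquad\text{for }h\ge-y/2.\tag{6}$$

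For $y\in(0,\infty)^K$, let

$$\Phi_t(y)=my_a+\sum_i\chi_{t,i}(y_i)-2\beta_t\sqrt m=\frac{(\sqrt m\,y_a-\beta_t)^2}{y_a}+\sum_{i\ne a}\chi_{t,i}(y_i).\tag{7}$$

The *potential* is

$$F_t=\min_{\nu<\min_iL_{t,i}}\Phi_t(L_t-\nu\mathbf 1)\ \ge0.$$

The function being minimized is strictly convex and tends to infinity at both ends of its domain. Let $\tilde\nu_t$ be its minimizer, and put

$$y_i=L_{t,i}-\tilde\nu_t,\qquad x_i=-\chi'_{t,i}(y_i),\qquad z_i=\chi_{t,i}(y_i),\qquad Z=\sum_{i\ne a}z_i.$$

The vector $x$ is the shadow. Taking $\nu=-b\sqrt K$ shows that $F_1\le2b\sqrt K\le CH$.

**Lemma A.1.** In every round:

(a) $\sum_ix_i=m$ and $0<x_i\le\beta^2/y_i^2\le p_i$. In particular, $y_i\ge\beta$ and $z_i\le\beta\sqrt{p_i}$.

(b) If $x_a<1/4$, then $Z\ge\frac18\min_iy_i\ge\beta/8$.

(c) $\beta/\sqrt{p_a}\le2F+4\beta$ and $F\le2\beta/\sqrt{p_a}+9Z$.

(d) For all $C_0\ge1$ and $d>0$,

$$\frac{C_0z_i}t-dx_i\le\frac{C_0^3b^2}{dt\,(1+\rho_{t,i}\,dt)}.$$

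*Proof.* (a) The identity $\sum_ix_i=m$ is the first-order condition. The function $\nu\mapsto-\sum_i\chi_{t,i}'(L_{t,i}-\nu)$ is increasing. By (3) and (5), its value at $\nu_t$ is at least $1-\mu$. Thus $\tilde\nu_t\le\nu_t$, and

$$y_i=\beta/\sqrt{p_i}+(\nu_t-\tilde\nu_t)\ge\beta/\sqrt{p_i}.\tag{8}$$

The remaining claims follow from (5) and $z_i\le\beta^2/y_i$.

(b) By (5), $Z\ge\frac12\sum_{i\ne a}x_iy_i$, and $\sum_{i\ne a}x_i=m-x_a\ge1/4$.

(c) The first form in (7) gives $F\ge y_a/2-2\beta$, and (8) yields the first claim. Since $x_a=\beta^2/y_a^2\le m$, we have $\sqrt m\,y_a\ge\beta$. The second form in (7) then gives $F\le y_a+Z$. If $x_a\ge1/4$, then $y_a\le2\beta$. Otherwise, (8) and (b) give $\nu_t-\tilde\nu_t\le\min_iy_i\le8Z$, so $y_a\le\beta/\sqrt{p_a}+8Z$.

(d) As $x_i\ge z_i/y_i$, the left side is nonpositive unless $y_i>dt/C_0$. In that case, use $z_i\le\chi_{t,i}(dt/C_0)$. ∎

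### A.2 One step of the potential

Let $M_{i,j}=\Delta_{a,j}-\Delta_{i,j}$. Since $\mathbb E_t\hat\ell_i=\frac12-\sum_j\Delta_{i,j}p'_j$, we have $\mathbb E_t[\hat\ell_i-\hat\ell_a]=(Mp')_i$.

**Lemma A.2.** There is a random variable $\xi_t$ with $F_{t+1}\le F_t+\xi_t$ such that:

(a) $\mathbb E_t\xi\le-x^\top Mp'+CZ/t+Ct^{-3/2}$.

(b) $\xi\ge-1$. If $p_a\le1/4$ and $I_t=a$, then $\xi\ge\hat\ell_a/4$.

(c) $\mathbb E_t\xi^2\le C(1-p_a)/p_a+CZ^2/t^2+Ct^{-3}$.

The same holds for the second learner, with primed and unprimed quantities exchanged.

*Proof.* Call the round *shifted* if $x_a\ge1/4$ and $\beta\ge8$. Set $h=\hat\ell-\hat\ell_a\mathbf 1$ in a shifted round, and $h=\hat\ell$ otherwise. In a shifted round, $\hat\ell_a\le1/p_a\le4\le y_i/2$ for all $i$. In both cases, therefore, $h_i\ge-y_i/2$ and $h_a\ge0$, and $F_{t+1}\le\Phi_{t+1}(y+h)$.

*Changing the time index.* Admissibility gives $\chi_{t+1,i}\le(1+1/t)^2\chi_{t,i}\le(1+3/t)\chi_{t,i}$, and we have $\chi_{t,i}(y_i+h_i)\le4z_i$. Moreover $\sqrt m(y_a+h_a)\ge\beta_t$. Replacing $\beta_t$ by $\beta_{t+1}$ thus increases the fraction in (7) by at most $(\beta_{t+1}-\beta_t)^2/\beta_t\le bt^{-3/2}$. We may consequently take

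$$\xi=\delta+12Z/t+bt^{-3/2},\qquad\text{where }\delta=\Phi_t(y+h)-\Phi_t(y).$$

By (6) and $\sum_ix_i=m$,

$$\delta=\sum_ix_i(\hat\ell_a-\hat\ell_i)+r,\qquad0\le r\le48\sum_iz_ih_i^2/y_i^2.\tag{9}$$

(a) The linear term in (9) has conditional mean $-x^\top Mp'$. For the remainder, we use $\mathbb E_t\hat\ell_i^2\le1/p_i\le y_i^2/\beta^2$.

In a shifted round, $h_a=0$ and $\mathbb E_th_i^2\le y_i^2/\beta^2+4\le5y_i^2/\beta^2$. Hence $\mathbb E_tr\le240Z/\beta^2$.

In any other round, $\mathbb E_tr\le48(Z+\beta)/\beta^2$. If $x_a<1/4$, then $\beta\le8Z$ by Lemma A.1(b). If $\beta<8$, then $1/\beta\le64/\beta^3\le Ct^{-3/2}$.

(b) The variable $\xi$ is at least the linear term in (9). This term equals $-x_i\hat\ell_i\ge-1$ if $I_t=i\ne a$. It equals $(m-x_a)\hat\ell_a\ge0$ if $I_t=a$, and $m-x_a\ge1/4$ when $p_a\le1/4$.

(c) It suffices to bound $\mathbb E_t\delta^2$. If $I_t=i\ne a$, then $\delta=\chi_{t,i}(y_i+\hat\ell_i)-\chi_{t,i}(y_i)\in[-1,0]$. These outcomes contribute at most $1-p_a$. If $I_t=a$, then $\delta\ge0$, and there are three cases.

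- In a shifted round, (5) gives $\delta\le\hat\ell_a\sum_{i\ne a}4\beta^2/y_i^2\le16(1-p_a)$.
- If $x_a<1/4$, then $\delta\le\hat\ell_a\le1/p_a$ and $1-p_a\ge m-x_a\ge1/4$. The contribution is at most $4(1-p_a)/p_a$.
- If $x_a\ge1/4$ and $\beta<8$, then $\delta\le\hat\ell_a\le4\le Ct^{-3/2}$. ∎

### A.3 The plain potential

The *plain* potential corresponds to $(a,\mu,\rho)=(k^*,0,0)$. Its shadow is $x=p$. Define

$$g_t=\langle p_t+p_t',\Delta\rangle,\qquad S_t=\beta_t\sum_{i\ne k^*}\Big(\sqrt{p_{t,i}}+\sqrt{p'_{t,i}}\Big).$$

For the plain potential, $\bar Z=S$. Also $M_{i,j}+M_{j,i}=\Delta_i+\Delta_j$, so Lemma A.2(a) gives

$$\mathbb E_t\bar\xi\le-g+CS/t+Ct^{-3/2}.\tag{10}$$

By Cauchy–Schwarz, $S\le2\beta\sqrt K$ and $S^2\le2\beta^2Hg$. For any constant $C_0$ depending only on $b$, the variable $D_t=(C_0S_t/t-g_t/2)_+$ therefore satisfies

$$D_t\le C\min\{\sqrt{K/t},\,H/t\},\qquad\text{and}\qquad D_t>0\ \Rightarrow\ S_t\le CH.\tag{11}$$

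The next lemma is essentially the strong regret bound of [4], in the form we need.

**Lemma A.3.** For the plain potential and every $T\ge1$,

$$\mathbb E\bar F_{T+1}+\sum_{t\le T}\mathbb E[g_t+S_t/t]\le CH\log(2+KT/H^2).$$

*Proof.* For a suitable $C_0$, (10) gives $\mathbb E_t\bar\xi\le-g/2-S/t+D_t+Ct^{-3/2}$. Sum over $t$ and use (11), splitting the sum at $t=H^2/K$. ∎

## B Proof of Theorem 4.2

We prove the bounds in terms of $\kappa$ and of $K$ separately.

### B.1 The bound in terms of $\kappa$

We show that the sum in the theorem is at most $CH\log(2/\mu)$ when $\mu\le1/(2+2\kappa)$. For general $\mu$, we apply this to $\mu/(2+2\kappa)$ and use the monotonicity of $\mathrm{Tr}_\mu$.

**Choice of the shadow.** Take $a=k^*$ and label the other arms so that $\Delta_1\ge\dots\ge\Delta_{K-1}$. Let $\sigma_0=0$, $\sigma_i=\sum_{j\le i}\Delta_j^{-2}$ and $\theta=(1+2b^2)/\mu$. For $i\ne k^*$, set

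$$\rho_{t,i}=\frac{\mathbb 1(t\ge\theta\sigma_i)}{\Delta_it}\Big(\frac t{\theta\sigma_i}\Big)^{1/4}.$$

Then $t\rho_{t,i}$ is nondecreasing. Since $\sum_{i\le k}(\sigma_i-\sigma_{i-1})/\sqrt{\sigma_i}\le2\sqrt{\sigma_k}$, we also have

$$\beta_t^2\sum_i\rho_{t,i}^2=\frac{b^2}{\sqrt{\theta t}}\sum_{i:\,\theta\sigma_i\le t}\frac{\sigma_i-\sigma_{i-1}}{\sqrt{\sigma_i}}\le\frac{2b^2}\theta\le\mu.$$

The triple is therefore admissible.

**The drift.** By the definition of $\kappa$, we have $M_{i,j}\ge-\kappa\Delta_i$ for all $i,j$. The vector $p'-x'$ is nonnegative and has mass $\mu$, so

$$x^\top Mp'\ge x^\top Mx'-\kappa\mu\langle x,\Delta\rangle.$$

Add the same inequality for the second learner and use $M_{i,j}+M_{j,i}=\Delta_i+\Delta_j$. This gives

$$x^\top Mp'+x'^\top Mp\ge(m-\kappa\mu)\langle x+x',\Delta\rangle\ge\tfrac12\langle x+x',\Delta\rangle.$$

Let $\lambda_t=\max\{\Delta_i\sqrt{\sigma_i/t}:\sigma_i>t\}$, with $\max\emptyset=0$. Apply Lemma A.2(a), and then Lemma A.1(d) with $d=(\Delta_i+\lambda_t)/4$ for each $i\ne k^*$. We obtain

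$$\mathbb E_t\bar\xi\le-\tfrac14\langle x+x',\Delta\rangle+\lambda_t+Ct^{-3/2}+C\sum_{i\ne k^*}\frac1{t(\Delta_i+\lambda_t)(1+\rho_{t,i}\Delta_it)}.\tag{12}$$

**Summing the errors.** Fix $i$ and sum the last fraction over $t$.

- The rounds $t<\sigma_i$ contribute at most $\sum_{t<\sigma_i}(\Delta_i\sqrt{\sigma_it})^{-1}\le2/\Delta_i$.
- The rounds $\sigma_i\le t<\theta\sigma_i$ contribute at most $(1+\log\theta)/\Delta_i$.
- The remaining rounds contribute at most $\Delta_i^{-1}\sum_{t\ge\theta\sigma_i}(\theta\sigma_i)^{1/4}t^{-5/4}\le5/\Delta_i$.

To sum $\lambda_t$, let $f$ equal $\Delta_i$ on $[\sigma_{i-1},\sigma_i)$ and zero on $[\sigma_{K-1},\infty)$. This function is nonincreasing and has integral $H$. If $2^kt<\sigma_i\le2^{k+1}t$, then $\Delta_i\sqrt{\sigma_i/t}\le2^{(k+1)/2}f(2^kt)$. Hence

$$\sum_{t\ge1}\lambda_t\le\sum_{k\ge0}2^{(k+1)/2}\sum_{t\ge1}f(2^kt)\le\sum_{k\ge0}2^{(k+1)/2}\,2^{-k}H\le5H.$$

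Since $\bar F_t\ge0$ and $\bar F_1\le CH$, summing (12) yields

$$\sum_{t\ge1}\mathbb E\langle x_t+x_t',\Delta\rangle\le CH\log(2/\mu).$$

We conclude with (4) and Lemma A.1(a).

### B.2 The bound in terms of $K$

Here we use the plain potential, and $\mu\in(0,1]$ denotes only the trimming level. Let $T_\mu=\lceil H^2/\mu\rceil$. By Lemma A.3, the contribution of the rounds $t\le T_\mu$ is at most $CH\log(2+K/\mu)$, and so is $\mathbb E\bar F_{T_\mu+1}$.

With $u=\sqrt{p_{k^*}}$, we have $F=Z+\beta(1-u)^2/u$ and $Z\ge\beta\sqrt{1-u^2}$. It follows that

$$\min\{\beta,F\}\le2Z,\qquad\sqrt{1-u^2}/u\le4F/\beta.\tag{13}$$

Indeed, for $u\ge1/2$ we have $(1-u)^2/u\le\sqrt{1-u^2}$ and $1/u\le2$. For $u<1/2$ we have $Z\ge\beta/2$ and $F\ge\beta/(4u)$. Lemma A.2(c) now gives

$$\mathbb E_t\bar\xi^{\,2}\le C\bar F^2/t+Ct^{-3}.\tag{14}$$

For $t>T_\mu$, define

$$\alpha_t=\sqrt\mu\,\beta_t\in[b,\beta_t],\qquad G_t(v)=\frac{v^2}{\alpha_t+v},\qquad\pi_t=\frac{\bar F_t}{\alpha_t+\bar F_t}.$$

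The function $G_t$ is increasing on $[0,\infty)$, and $G_{t+1}\le G_t$. Its derivative at $\bar F$ is $1-(1-\pi)^2\in[\pi,2\pi]$. Writing $G_t(v)=v-\alpha+\alpha^2/(\alpha+v)$, we see that for $v\ge0$ and $v+\zeta\ge0$,

$$G_t(v+\zeta)\le G_t(v)+G_t'(v)\zeta+\frac{\alpha\zeta^2}{(\alpha+v)^2}.$$

By (13), $\alpha\pi\le\min\{\beta,\bar F\}\le2S$. Combining these facts with (10) and (14), we get

$$\begin{aligned}\mathbb E_tG_{t+1}(\bar F_{t+1})-G_t(\bar F_t)&\le-\pi g+C\pi S/t+C\alpha\pi^2/t+Ct^{-3/2}\\&\le-\tfrac12\pi g+\pi D_t+Ct^{-3/2},\end{aligned}$$

for a suitable constant $C_0$ in $D_t$. By (11),

$$\pi D_t\le\frac{2SD_t}\alpha\le\frac{CH^2}{\sqrt\mu\,t^{3/2}},$$

and this sums to at most $CH$ over $t>T_\mu$. Since $G_t(v)\le v$, we obtain

$$\sum_{t>T_\mu}\mathbb E[\pi_tg_t]\le CH\log(2+K/\mu).$$

Finally, $\mathrm{Tr}_\mu(p)$ vanishes unless $1-p_{k^*}>\mu$. In that case $\bar F\ge Z\ge\alpha$, so $\pi\ge1/2$. The same holds for $p'$. Therefore $\mathrm{Tr}_\mu(p)+\mathrm{Tr}_\mu(p')\le2\pi g$, which completes the proof. ∎

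## C Proof of Theorem 5.1

### C.1 Auxiliary lemmas

The first lemma shows that a large set of arms keeps being sampled.

**Lemma C.1.** Let $c_0=b^2/(4(16+b)^2)$. On any instance, for every fixed set $B$ with $|B|\ge K/2$ and every $t$,

$$\mathbb P\big(p_t(B)<c_0\min\{1,K/t\}\big)\le2^{-|B|}.$$

The same holds for $p'_t$.

*Proof.* We claim that $\mathbb E\prod_{i\in V}L_{t,i}\le t^k$ for every set $V$ of $k$ arms. At most one coordinate of $\hat\ell_t$ is nonzero, so

$$\prod_{i\in V}L_{t+1,i}=\prod_{i\in V}L_{t,i}+\sum_{i\in V}\hat\ell_{t,i}\prod_{j\in V\setminus\{i\}}L_{t,j}.$$

The claim follows by induction on $t$, because $\mathbb E_t\hat\ell_{t,i}\le1$ and $t^k+kt^{k-1}\le(t+1)^k$.

Take $k=\lceil|B|/2\rceil$. By Markov's inequality and a union bound, the probability that some $k$ arms of $B$ all have $L_{t,i}>16t$ is at most $2^{|B|}16^{-k}\le2^{-|B|}$.

Outside this event, at least $K/4$ arms of $B$ have $L_{t,i}\le16t$. Since $L_t\ge0$, (3) implies $\nu_t\ge-b\sqrt{Kt}$. Each of these arms thus has $p_{t,i}\ge b^2/((16+b)^2\max\{t,K\})$. ∎

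The second lemma is the forgetting property. When the potential is large, it makes rare large jumps, and these pull its square root down.

**Lemma C.2.** Suppose that $|\Delta_{i,j}|\le1/4$ for all $i,j$, and let $\gamma=2^{-18}\min\{1,b^{-2}\}$. For any admissible triple and any $w>0$, the process $U_t=\bar F_t+w$ satisfies

$$\mathbb E_t\sqrt{U_{t+1}}\le\Big(1-\frac\gamma t\Big)\sqrt{U_t}+\frac{U_t}{t^{3/2}}+\frac{\mathbb E_t\bar\xi+(\bar Z+\beta+w)/t}{2\sqrt{U_t}}.$$

*Proof.* With $W=(\sqrt{U+\bar\xi}-\sqrt U)^2$, we have

$$\sqrt{U_{t+1}}\le\sqrt{U+\bar\xi}=\sqrt U+\frac{\bar\xi-W}{2\sqrt U}.$$

If $U\le24(\bar Z+\beta+w)$, the claim follows from $W\ge0$ and $48\gamma\le1$.

Suppose now that $U>24(\bar Z+\beta+w)$, and assume by symmetry that $p_a\le p_a'$. Lemma A.1(c) gives

$$U\le4\beta/\sqrt{p_a}+9\bar Z+w\le4\beta/\sqrt{p_a}+U/2.$$

Hence $1/p_a\ge U^2/(64\beta^2)>9$.

With probability at least $p_a/4$, the first learner selects $a$ and loses. On this event, Lemma A.2(b) gives $\bar\xi\ge1/(4p_a)-1\ge1/(8p_a)$. Whenever $\bar\xi\ge0$, we have

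$$W\ge\frac{\bar\xi^{\,2}}{4(U+\bar\xi)}\ge\frac18\min\Big\{\bar\xi,\frac{\bar\xi^{\,2}}U\Big\}.$$

It follows that

$$\mathbb E_tW\ge\min\Big\{2^{-8},\frac{2^{-11}}{p_aU}\Big\}\ge2\gamma\min\{1,U/t\}.$$

To conclude, note that $\min\{1,U/t\}/\sqrt U\ge\sqrt U/t-U/t^{3/2}$. ∎

### C.2 The instance

Let $N_0\ge1$ be an integer with $2^{N_0}\ge8/c_0$.

First suppose that $\min\{\kappa_0,K\}<16^{N_0}$, so that it suffices to prove $R^{(w)}_\infty\ge cH$. Let all winner gaps equal $1/8$, and let all other pairs be tied. Then $\kappa=0$ and $H\le8K$. For $K\ge3$, Lemma C.1 with $B=[K]\setminus\{k^*\}$ shows that each of the first $K$ rounds costs at least $c_0^2/16$ in expectation. For $K=2$, the first round costs $1/32$.

From now on, let $N=\lfloor\frac14\log_2\min\{\kappa_0,K\}\rfloor\ge N_0$ and $\Lambda=2^N$. For $s=1,\dots,N$, define

$$\varepsilon_s=2^{-3N-s},\qquad w_s=K2^{-\gamma(N-s)},\qquad n_s=\Big\lceil\frac{w_s^2\varepsilon_s}K\Big\rceil,\qquad t_s=\frac{c_0K}{8\varepsilon_s}.$$

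Since $\Lambda^4\le K$, we have $w_s^2\varepsilon_s/K=K\Lambda^{-4}2^{(1-2\gamma)(N-s)}\ge1$. Thus $n_s\le2w_s^2\varepsilon_s/K$ and $\sum_sn_s\le2K\Lambda^{-3}\le K/4$. We will also use

$$K\Lambda^{-\gamma}\le w_s\le K,\qquad t_s\le K/\varepsilon_s\le\min\{w_s^2,\ \Lambda^4w_s\}.\tag{15}$$

The arms are $k^*$, disjoint groups of rivals $A_s$ of size $n_s$, and a crowd $B$ made of the remaining arms. Thus $|B|\ge K/2$. Let $A=\bigcup_sA_s$, and set

$$\Delta_{k^*,i}=\varepsilon_s\ \ (i\in A_s),\qquad\Delta_{k^*,j}=\tfrac18\ \ (j\in B),\qquad\Delta_{i,j}=\tfrac14\ \ (i\in A,\ j\in B).$$

All pairs within $A$ and all pairs within $B$ are tied. For this instance,

$$\kappa=\Lambda^4/8\le\kappa_0,\qquad K\le H\le8K+2\sum_sw_s^2/K\le CK.$$

It remains to show that $R^{(w)}_\infty\ge cKN$. With $T=K\Lambda^4\ge t_N$, Lemma A.3 gives

$$\sum_{t\le T}\mathbb E[g_t+S_t/t]\le CKN.\tag{16}$$

### C.3 The potential of a rival

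Fix $s$ and $a\in A_s$. We use the potential with reference arm $a$, with $\mu=1/\Lambda$, and with

$$\rho_{t,i}=\frac{\mathbb 1(i\in B)}{\beta_t\sqrt{K\Lambda}}.$$

This triple is admissible. Let $U_t=\bar F_t+w_s$.

**The drift.** Write $e(v)=\sum_{i\in A}v_i\Delta_i$, and abbreviate the index $k^*$ to $*$. From $M_{i,j}=\Delta_{a,j}-\Delta_{i,j}$ we compute

$$(Mp')_i+\varepsilon_sp'_*\ \begin{cases}=\Delta_ip'_*,&i\in A,\\ =\frac18p'(B)-e(p'),&i=k^*,\\ \ge\frac18,&i\in B.\end{cases}$$

Therefore

$$x^\top Mp'\ge\tfrac18x(B)+\tfrac18x_*p'(B)+p'_*e(x)-x_*e(p')-\varepsilon_sp'_*.$$

We add the same inequality for the second learner. Lemma A.1(a) gives

$$p_*e(x')-x_*e(p')\ge-x_*e(p'-x')\ge-\mu\varepsilon_1,\qquad\varepsilon_sp_*\le\varepsilon_sx_*+\mu\varepsilon_1,$$

and likewise with the learners exchanged. Since $\mu\varepsilon_1\le\Lambda^{-4}$, we obtain

$$x^\top Mp'+x'^\top Mp\ge\tfrac18\big(x(B)+x'(B)\big)-Y_t,\tag{17}$$

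where

$$Y_t=4\Lambda^{-4}+\big(\varepsilon_s-\tfrac18p_t(B)\big)_++\big(\varepsilon_s-\tfrac18p'_t(B)\big)_+\le6\varepsilon_s.$$

For $K\le t\le t_s$, Lemma C.1 shows that each of the last two terms vanishes with probability at least $1-2^{-K/2}\ge1-1/\Lambda$. With (15), this gives

$$\mathbb EY_t\le6\Lambda^{-4}\le6w_s/t\qquad(K\le t\le t_s).\tag{18}$$

**A crude bound.** By Lemma A.1(a), $\bar Z_t\le S_t+2\beta_t$. We sum Lemma A.2(a) using (17), (16), and the bounds $6\varepsilon_st_s\le K$ and $\sum_{t\le T}\beta_t/t\le2b\sqrt T\le2bK$. This yields

$$\mathbb EU_t\le CKN\qquad(t\le t_s).\tag{19}$$

**A recursion.** Let $T_0=K\Lambda^2$ and $T_0\le t\le t_s$. We bound the terms of $\bar Z$ by type of arm.

*The winner.* By (15), $z_*\le\beta\le bw_s$.

*The rivals.* Splitting at $r=s$ into two geometric sums gives $\sum_rn_r/(\varepsilon_r+\varepsilon_s)\le Cw_s^2/K$. By Cauchy–Schwarz and $t\varepsilon_s\le K$,

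$$\sum_{i\in A}z_i\le\beta\sum_{i\in A}\sqrt{p_i}\le\beta\Big((g_t+\varepsilon_s)\sum_r\frac{n_r}{\varepsilon_r+\varepsilon_s}\Big)^{1/2}\le Cw_s\Big(1+\frac{tg_t}K\Big).$$

*The crowd.* For $i\in B$ we have $t\rho_{t,i}\ge\sqrt\Lambda/b$. For any constant $C_0\ge1$ depending only on $b$, Lemma A.1(d) with $d=1/8$ gives

$$\sum_{i\in B}\Big(\frac{C_0z_i}t-\frac{x_i}8\Big)\le\frac{CK}{t\sqrt\Lambda}\le\frac{Cw_s}t.$$

The same bounds hold for the second learner. Together with Lemma A.2(a) and (17), they show that

$$\mathbb E_t\bar\xi+\frac{\bar Z+\beta+w_s}t\le Y_t+Cw_s\Big(\frac1t+\frac{g_t}K\Big).$$

The right side is nonnegative, and $U_t\ge w_s$. Furthermore, (19) and (15) give

$$\frac{\mathbb EU_t}{t^{3/2}}\le\frac{C\sqrt K\,N}{\Lambda t}\le\frac{C\sqrt{w_s}}t.$$

Let $v_t=\mathbb E\sqrt{U_t}$. Lemma C.2 and (18) now yield

$$v_{t+1}\le\Big(1-\frac\gamma t\Big)v_t+C\sqrt{w_s}\Big(\frac1t+\frac{\mathbb Eg_t}K\Big)\qquad(T_0\le t\le t_s).\tag{20}$$

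**Solving the recursion.** Let $t\in(t_s/2,t_s]$, so that $t\ge c_0K\Lambda^3/8\ge T_0$. We unroll (20) using $\prod_{r=u}^{t-1}(1-\gamma/r)\le(u/t)^\gamma$. By (19) and (15), the initial value contributes at most

$$(T_0/t)^\gamma v_{T_0}\le C\Lambda^{-\gamma}\sqrt{KN}\le C\sqrt{w_s}\,\sqrt N\,2^{-\gamma N/2}\le C\sqrt{w_s}.$$

Since also $\sum_{u\le t}(u/t)^\gamma/u\le C$, we conclude that

$$v_t\le C\sqrt{w_s}\,\Gamma_s,\qquad\text{where }\Gamma_s=1+\frac1K\sum_{u\le t_s}\Big(\frac u{t_s}\Big)^\gamma\mathbb Eg_u.\tag{21}$$

### C.4 Conclusion

Let $t\in(t_s/2,t_s]$ and $a\in A_s$. Lemma A.1(c) and $\beta_t\le bw_s$ give $\min\{p_{t,a},p'_{t,a}\}\ge ct/U_t^2$. By Jensen's inequality and (21),

$$\mathbb E\min\{p_{t,a},p'_{t,a}\}\ge\frac{ct}{v_t^4}\ge\frac{ct_s}{w_s^2\Gamma_s^4}\ge\frac c{n_s\Gamma_s^4}.$$

This holds for every $a\in A_s$. Applying Jensen's inequality again,

$$\mathbb P(I_t\in A_s,\ J_t\in A_s)=\mathbb E\big[p_t(A_s)p'_t(A_s)\big]\ge\Big(\sum_{a\in A_s}\mathbb E\min\{p_{t,a},p'_{t,a}\}\Big)^2\ge\frac c{\Gamma_s^8}.$$

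On this event, the weak loss equals $\varepsilon_s$. The intervals $(t_s/2,t_s]$ are disjoint, and each contains at least $t_s/4$ rounds. Hence

$$R^{(w)}_\infty\ge cK\sum_{s=1}^N\Gamma_s^{-8}.$$

Since $t_{s+1}=2t_s$, exchanging the order of summation and using (16) gives

$$\sum_{s=1}^N\Gamma_s\le N+\frac CK\sum_{u\le T}\mathbb Eg_u\le CN.$$

By convexity, $\sum_s\Gamma_s^{-8}\ge cN$. Therefore

$$R^{(w)}_\infty\ge cKN\ge cH\log\big(2+\min\{\kappa_0,K\}\big).\qquad∎$$
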